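# Invisible Walls: On the Noisy Averaging Population Protocol with Bounded Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noisy averaging protocol, two of $n$ agents meet in each round, and each moves to the mean of its own value and a noisy copy of the other's. Mallmann-Trenn, Maus and Pajak analysed this protocol for agents that store unbounded values. They left open the tail of the distance between an agent and the running average, and the behaviour of the protocol when messages are cut off at the ends of a range $[0,B]$. We address both questions.

For sub-Gaussian noise and unbounded values, the equilibrium tail is at most $C\exp(-c\min\{x^2,x\sqrt{\ln n}\})$. This proves their conjecture and is tight for Gaussian noise.

Our main result is for standard Gaussian noise, $1\ll B\le\mathrm{poly}(n)$, and parallel time $1\ll\tau\le n\,\mathrm{polylog}(n)$. The cutoffs act on the running average as two reflecting walls that stand *inside* the range, at distance $\min\{\sqrt{3\ln\tau},B/2\}$ from its ends. This description has additive error $o(1)$ for equal inputs. After time $O(\ln B)$, the same holds for all inputs at distance at least $2\sqrt{\ln\ln B}$ from the cutoffs. It yields a phase transition at $B=2\sqrt{3\ln n}$.

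We also locate the walls to leading order for the finite-state protocol with discrete white noise, and for Gaussian noise on expanders of growing, subpolynomial degree. The proofs rest on a deterministic comparison inequality that holds on every interaction graph.

## 1 Introduction

A population of $n$ agents wants to agree on the average of its inputs over a noisy channel. In every round two random agents exchange their values, and each averages its own value with the message it receives. Write $X_i^{(t)}$ for the value of agent $i$ after $t$ rounds and $\varnothing^{(t)}$ for the *running average*. Let $\bar\phi(t)=\sum_i(X_i^{(t)}-\varnothing^{(t)})^2$.

Mallmann-Trenn, Maus and Pajak [11] showed that this dynamic works well when agents can store arbitrary numbers. With Gaussian noise of variance $\sigma^2$, the potential $\bar\phi$ quickly drops to $O(\sigma^2n)$, and the running average stays within $O(\sigma)$ of the initial average for order $n^2$ rounds.

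The agents that motivate the protocol cannot store arbitrary numbers. The authors of [11] therefore simulated a model with *cutoffs*, in which a message outside the permitted range is replaced by the nearest endpoint. They saw the running average drift towards the middle of the range, and they posed the analysis of this model as an open problem. They also conjectured that the distances $|X_i^{(t)}-\varnothing^{(t)}|$ have exponential tails in the unbounded model, which they ranked as their most important open question.

The two problems are linked, because a message is cut only when it is far from the running average. Informally, our results are the following.

1. We prove the tail conjecture, and show that the agents also converge to the running average in the presence of cutoffs (Theorems 1.1 and 1.2).
2. For Gaussian noise we describe the process with cutoffs up to a vanishing error. It is a translate of the unbounded process, and its average is reflected at two explicit walls (Theorem 1.3).
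3. We find the critical size of the range. Below it, the population forgets its input at parallel time $e^{B^2/12+o(B)}$. Just above it, the running average is a reflected Brownian motion (Corollary 1.4).
4. We extend the description, to leading order, to discrete values with rounding and to sparser expanders (Theorem 1.5). On arbitrary graphs, for equal inputs and symmetric noise, we reduce the effect of the cutoffs to one statistic of the unbounded process (Theorem 1.6).

### 1.1 Motivation and Related Work

A designer of simple agents has to choose their range. It is natural to expect that a few standard deviations of room on either side of the inputs are enough. Our results show that, under Gaussian noise, a margin of $b$ standard deviations protects the average for parallel time about $e^{b^2/3}$. To match the lifetime of the unbounded protocol, the margin must therefore grow with the population.

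**Noisy consensus.** Mean-square analyses of linear consensus with additive noise go back at least to Xiao, Boyd and Kim [12]. Gąsieniec, Kuszner, Spirakis and Stachowiak [8] recently removed the long-run drift of the protocol of [11] by using decreasing gains. Their agents keep unbounded values and unbounded counters. We know of no earlier analysis of the model with cutoffs.

**Dynamic averaging.** In a related linear model, new load arrives whenever an edge is averaged [2, 3]. Kraizberg [9] proved mixed Gaussian and exponential tail bounds for that model on regular graphs with bounded loads. His proof uses an exponential Lyapunov function of weights that evolve backwards in time. Our Lemma 3.1 follows the same scheme with a different function. We need the exact Gaussian constant and an exponential rate that grows with the degree, and the bound of [9] gives neither.

**Entropic repulsion.** Random interfaces are known to be pushed away from a hard wall, both in equilibrium [4] and dynamically [6, 7]. The closest work is by Ferrari, Fontes, Niederhauser and Vachkovskaia [7]. They bound the growth of a synchronous noisy averaging process on $\mathbb Z^d$ above one wall. Our setting has two walls, a random schedule, and a finite population whose average diffuses.

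**Probabilistic representations.** The duality between pairwise averaging and a randomly moving token is standard [1]. Equations with two obstacles are classically represented by stopping games [5]. Lemma 4.1 is an elementary inequality in the spirit of these two ideas.

### 1.2 Formal Results

In each round a uniformly random edge of a graph $G$ interacts. We call $G$ a *$(d,\gamma)$-expander*, with $0<\gamma\le1$, if it is $d$-regular and every vector $a$ with sum zero satisfies
$$\sum_{ij\in E}(a_i-a_j)^2\ge\gamma d\|a\|_2^2 .$$
The complete graph, which is the setting of [11], is an $(n-1,1)$-expander.

We write $\tau=t/n$ for parallel time, $\phi_0=\bar\phi(0)$, and $\|x\|_{\rm av}=\frac1n\sum_i|x_i|$. The point of $[a,b]$ closest to $x$ is denoted by $[x]_a^b$. The noise distribution and the constants $\gamma$ and $K>0$ are fixed. Values are real unless rounding is mentioned.

**Theorem 1.1 (Distance to the Running Avg.).** *Consider the model without cutoffs on a $(d,\gamma)$-expander. Suppose that $\mathbb E e^{sN}\le e^{\nu^2s^2/2}$ for all $s$, and let $\theta_d=4\sqrt{\ln(1+\gamma d/32)}$.*

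*(i) For all $i$, $t$ and $x\ge0$,*
$$\mathbb P\big[|X_i^{(t)}-\varnothing^{(t)}|\ge\nu x+1\big]\le\frac{16}\gamma\exp\Big(-\min\Big\{\frac{x^2}2,\frac{\theta_dx}4\Big\}\Big)+\phi_0e^{-\gamma t/n}.$$

*(ii) If $N\sim\mathcal N(0,\sigma^2)$, then for absolute constants $c,C>0$,*
$$\liminf_{t\to\infty}\mathbb P\big[|X_i^{(t)}-\varnothing^{(t)}|\ge\sigma x\big]\ge c\exp\big(-C\min\{x^2,x\sqrt{\ln d}\}\big).$$

On a large complete graph, the first term in (i) is $O(e^{-\nu x})$, as conjectured in [11]. The second term accounts for the inputs and vanishes in equilibrium.

**Theorem 1.2 (Convergence with Cutoffs).** *Consider the model with cutoffs on a $(d,\gamma)$-expander, with arbitrary inputs in $[0,B]$.*

*(i) For zero-mean noise of variance $\sigma^2$, we have $\mathbb E\bar\phi(t)\le\phi_0e^{-\gamma t/(2n)}+5\sigma^2n/\gamma^2$.*

*(ii) Let the noise be as in Theorem 1.1, let $B\le n^K$, and let $t\ge(2K+3)\gamma^{-1}n\ln n$. With probability at least $1-1/n$, we have $\max_{i,j}|X_i^{(t)}-X_j^{(t)}|=O(\ln n/\sqrt{\ln d})$.*

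Thus the agents agree, and it remains to say on what. Let $F$ be the *free process*, which has the same schedule and noise as $X$, zero inputs, and no cutoffs. Let $S^{(t)}$ be its average, which is a random walk, and put $Y_i^{(t)}=F_i^{(t)}-S^{(t)}$. We state the main theorem for $\sigma=1$; other variances follow by rescaling.

**Theorem 1.3 (Invisible Walls).** *Let $G$ be the complete graph, or any $(d,\gamma)$-expander with $d\ge n^{1/10}$, and let $N\sim\mathcal N(0,1)$. Let $n,B,\tau\to\infty$ with $B\le n^K$ and $\tau\le n\ln^Kn$. Put*
$$\ell=\min\{\sqrt{3\ln\tau},\,B/2\},$$
*and define the reflected walk*
$$R^{(0)}=[\varnothing^{(0)}]_\ell^{B-\ell},\qquad R^{(r)}=\big[R^{(r-1)}+S^{(r)}-S^{(r-1)}\big]_\ell^{B-\ell}.$$
*Let $\mathrm{Err}=\mathbb E\|X^{(t)}-Y^{(t)}-R^{(t)}\|_{\rm av}$. The following hold uniformly in the inputs.*

*(i) If all inputs are equal, or if $\ell=B/2$, then $\mathrm{Err}=o(1)$.*

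*(ii) Suppose that $\tau\ge10\gamma^{-1}\ln B$. Then $\mathrm{Err}\le4\sqrt{\ln\ln B}+o(1)$ for arbitrary inputs. If every input is at distance at least $2\sqrt{\ln\ln B}$ from both cutoffs, then $\mathrm{Err}=o(1)$.*

Since $\sum_iY_i^{(t)}=0$, we have $\mathbb E|\varnothing^{(t)}-R^{(t)}|\le\mathrm{Err}$. For $\tau=o(n)$ the walk $S$ has moved by $o(1)$. In that case the running average is simply the initial average projected onto $[\ell,B-\ell]$.

**Corollary 1.4 (Phase Transition).** *Let $G$ and the noise be as in Theorem 1.3.*

*(i) Let $B\to\infty$ with $B\le2\sqrt{3\ln n}$. For all inputs and all $\tau\ge e^{B^2/12}$, we have $\mathbb E|\varnothing^{(t)}-B/2|=o(1)$. For fixed $\varepsilon>0$ and $t=\lfloor ne^{(B-\varepsilon)^2/12}\rfloor$, the all-$0$ and all-$B$ inputs still give averages that differ by $\varepsilon+o(1)$ in probability.*

*(ii) Let $B=2\sqrt{3\ln n}+w$ with $w>0$ fixed. Suppose that all inputs equal $\sqrt{3\ln n}+z$ for a fixed $z\in[0,w]$. For fixed $s>0$, the variable $\varnothing^{(\lfloor sn^2\rfloor)}-\sqrt{3\ln n}$ converges in law to the position at time $s/2$ of a standard Brownian motion started at $z$ and reflected in $[0,w]$. For arbitrary inputs and $t/n^2\to\infty$, the variable $\varnothing^{(t)}-\sqrt{3\ln n}$ converges in law to the uniform distribution on $[0,w]$.*

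**Rounding and sparser graphs.** The *discrete white noise* of [11] has $\mathbb P[N=0]=p$ and $\mathbb P[N=k]=\frac12p(1-p)^{|k|}$ for integers $k\ne0$. We take $0<p<1$. Together with rounding, it gives a protocol with $B+1$ states.

**Theorem 1.5.** *Let $n\to\infty$, $B\le n^K$ and $n^c\le\tau\le n$ for a fixed $c>0$. Consider either of the following settings.*

*(a) The complete graph with discrete white noise, with or without rounding. Put $\theta^*=\ln\frac1{1-p}$.*

*(b) A $(d,\gamma)$-expander with $d\to\infty$ and $d=n^{o(1)}$, with noise $\mathcal N(0,1)$. Put $\theta^*=4\sqrt{\ln d}$.*

*Let $\ell^*=(\ln\tau)/\theta^*$ and $\ell=\min\{\ell^*,B/2\}$. For arbitrary inputs,*
$$\mathbb E\big\|X^{(t)}-[\varnothing^{(0)}]_\ell^{B-\ell}\big\|_{\rm av}=o(\ell^*).$$

**Arbitrary graphs.** Give a *token* to a uniformly random agent. Whenever its holder interacts, the token travels with the holder's message to the partner with probability $1/2$. The token does not affect any value.

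**Theorem 1.6 (Every Graph).** *Let $G$ be any graph, let the noise be symmetric, and let all inputs equal $m\in[0,B]$. Let $M$ be the maximum of $0$ and the messages of the free process with which the token travels up to round $t$. For all $0\le x\le\ell\le B/2$,*
$$\mathbb E\big\|X^{(t)}-F^{(t)}-[m]_\ell^{B-\ell}\big\|_{\rm av}\le x+2\,\mathbb E(M-\ell)_++\ell\,\mathbb P[M<\ell-x].$$

In particular, the error is $o(\ell)$ whenever $M/\ell\to1$ in $L^1$.

**A fixed range.** The simulation in [11] uses a range of constant size. This case needs only a contraction argument.

**Proposition 1.7.** *Let $G$ be regular, and let the noise be symmetric with $\kappa=\mathbb P[N\ge B]>0$. With or without rounding, and for all inputs,*
$$\mathbb E|\varnothing^{(t)}-B/2|\le Be^{-\kappa t/n}+4B/\sqrt{\kappa n}.$$

### 1.3 Technical Contributions

A message of the free process deviates from the running average by an approximately Gaussian amount of variance $3/2$. If the average is at distance $m$ from a cutoff, one therefore expects a drift of about $e^{-m^2/3}$ per unit of time. This suggests the formula $\sqrt{3\ln\tau}$.

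Two things stand in the way of a direct proof. First, the drift is caused by events of probability as small as $1/n$. At this scale the tail also depends on rare schedules, such as one pair meeting repeatedly. Second, each cut changes the distribution of later messages, including the tail that faces the opposite cutoff.

We handle the first difficulty with a moment generating function bound that loses only a polynomial prefactor (Lemma 3.2). We avoid the second by never estimating a tail of the process with cutoffs. Instead, we follow the excess of $X$ over a translate of the free process. Excess is created only when a message of the translate is negative, and it is erased when such a message exceeds $B$. Along the path of the token, only the largest and the smallest free message matter (Lemma 4.1).

We apply this inequality over many short epochs and adjust the translate between them. This produces the reflected walk (Proposition 4.2).

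## 2 Model

The graph $G$ is simple and connected, with $n\ge4$ vertices. The *schedule* $e_1,e_2,\dots$ consists of independent uniform edges. Unlike [11], which permits it for convenience, we do not let an agent meet itself. The noise variables $N_i^{(r)}$ are independent copies of a zero-mean variable $N$ of variance $\sigma^2$, and they are independent of the schedule.

**Definition 2.1 (Averaging with Cutoffs).** The inputs lie in $[0,B]$. If $e_r=\{i,j\}$, then
$$X_i^{(r)}=\tfrac12\Big(X_i^{(r-1)}+\big[X_j^{(r-1)}+N_i^{(r)}\big]_0^B+\rho_i^{(r)}\Big),\tag{1}$$
and symmetrically for $j$. Other agents keep their values. In the real valued model, $\rho=0$. In the model with *rounding*, $B$, the inputs and the noise are integers. There $\rho_i^{(r)}$ is $0$ if the sum of the other two terms is even, and an independent uniform sign otherwise.

**Definition 2.2 (Uncut Processes).** An *uncut process* $Z$ obeys (1) without the projection, with the same schedule and the same values of $N$ and $\rho$ as $X$. Its *message* from $j$ to $i$ in round $r$ is $Z_j^{(r-1)}+N_i^{(r)}$. The free process $F$ is the uncut process with $F^{(0)}=0$. The *deviation* of the message is $Y_j^{(r-1)}+N_i^{(r)}$.

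**Notation.** Let $A_r$ be the matrix that averages the two coordinates in $e_r$. Every uncut process satisfies $Z^{(t)}=F^{(t)}+A_t\cdots A_1Z^{(0)}$. Averaging coordinates $i$ and $j$ lowers $\|a\|_2^2$ by $(a_i-a_j)^2/2$. On an expander, every $a$ with sum zero therefore satisfies
$$\mathbb E\|A_t\cdots A_1a\|_2^2\le(1-\gamma/n)^t\|a\|_2^2.\tag{2}$$

For a vector $a$, define the *backward weights* by $a_t=a$ and $a_{r-1}=A_ra_r$. Writing $\tilde N=N+\rho$, induction gives
$$\langle a,F^{(t)}\rangle=\langle a_s,F^{(s)}\rangle+\frac12\sum_{r=s+1}^t\sum_{i\in e_r}a_r(i)\tilde N_i^{(r)}.\tag{3}$$
Put $V(a)=\sum_{r=1}^t\sum_{i\in e_r}a_r(i)^2$.

Given the schedule, the variables $\tilde N$ are martingale differences with variance at most $\sigma^2+1$. For $a$ with sum zero, (2) gives $\mathbb EV(a)=\frac2n\sum_r\mathbb E\|a_r\|_2^2\le\frac2\gamma\|a\|_2^2$. Taking $a=b-\mathbf 1/n$ for a probability vector $b$, we obtain
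$$\mathbb E\langle b,Y^{(t)}\rangle^2\le\frac{\sigma^2+1}{2\gamma}\|b\|_2^2.\tag{4}$$

## 3 The Unbounded Setting: Tails of the Distances

In this section $G$ is a $(d,\gamma)$-expander. Let $V=V(\mathbf 1_i-\mathbf 1/n)$, where $\mathbf 1_i$ is the indicator vector of agent $i$.

**Lemma 3.1 (Schedule Bound).** *For $0<\lambda\le2\ln(1+\gamma d/32)$, we have $\mathbb Ee^{\lambda V}\le(1+8\lambda/\gamma)e^{2\lambda}$.*

*Proof.* Reveal the schedule backwards, and let $a$ be the current weight vector. It is always a probability vector minus $\mathbf 1/n$. For an edge $e=\{x,y\}$, put $g_e=a(x)-a(y)$ and $q_e=2|a(x)a(y)|$. Then
$$q_e\le\min\{\tfrac12,\|a\|_2^2\},\qquad\sum_eq_e\le\min\{\|a\|_1^2,\,d\|a\|_2^2\},\qquad\|a\|_1\le2 .$$
Let $Q$ be the sum of the values $q_e$ over the revealed rounds. We have $a(x)^2+a(y)^2\le g_e^2+q_e$, and the terms $g_e^2$ telescope to at most $2$. Hence $V\le2+Q$ at the end.

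Let $L=8\lambda/\gamma$. It suffices to show that $e^{\lambda Q}(1+L\|a\|_2^2)$ is a supermartingale. Revealing $e$ changes it by at most
$$e^{\lambda Q}\Big((e^{\lambda q_e}-1)(1+L\|a\|_2^2)-\tfrac L2g_e^2\Big).$$
Since $\sum_eg_e^2\ge\gamma d\|a\|_2^2$, we need
$$(1+L\|a\|_2^2)\sum_e(e^{\lambda q_e}-1)\le\tfrac12L\gamma d\|a\|_2^2.\tag{5}$$

If $L\|a\|_2^2\le1$, then $\lambda q_e\le1$ and $e^{\lambda q_e}-1\le2\lambda q_e$. The left side of (5) is then at most $4\lambda d\|a\|_2^2$, which equals the right side.

If $L\|a\|_2^2>1$, we use convexity to get $e^{\lambda q_e}-1\le2q_e(e^{\lambda/2}-1)\le q_e\gamma d/16$. The left side is then at most $2L\|a\|_2^2\cdot\gamma d/4$. ∎

**Lemma 3.2.** *Let $\nu|\theta|\le\theta_d$. Suppose that each $\tilde N$ satisfies $\mathbb Ee^{s\tilde N}\le e^{\nu^2s^2/2}$ for $|s|\le|\theta|/2$, conditionally on the schedule and the past. Then*
$$\mathbb Ee^{\theta Y_i^{(t)}}\le(1+\nu^2\theta^2/\gamma)\,e^{\nu^2\theta^2/4}.$$

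*Proof.* All weights lie in $[-1,1]$. By (3), the expectation given the schedule is at most $e^{\nu^2\theta^2V/8}$. Apply Lemma 3.1 with $\lambda=\nu^2\theta^2/8$. ∎

*Proof of Theorem 1.1.* (i) Let $u=\min\{2x,\theta_d\}$. Lemma 3.2 with $\theta=\pm u/\nu$ gives
$$\mathbb P[|Y_i^{(t)}|\ge\nu x]\le2(1+u^2/\gamma)e^{u^2/4-ux}\le2(1+2ux/\gamma)e^{-ux/2}\le\tfrac{16}\gamma e^{-ux/4}.$$
By (2), $X_i^{(t)}-\varnothing^{(t)}-Y_i^{(t)}$ has second moment at most $\phi_0e^{-\gamma t/n}$. Markov's inequality completes the proof.

(ii) Given the schedule, $X_i^{(t)}-\varnothing^{(t)}$ is Gaussian with variance $\sigma^2V/4$. Its absolute value therefore exceeds $\sigma x$ with probability at least $ce^{-4x^2/V}$. Once $i$ has interacted we have $V\ge1/2$, which settles the case $x\le\sqrt{\ln d}$.

Otherwise, fix a neighbour $j$ of $i$ and let $k=\lceil x/\sqrt{\ln d}\rceil$. With probability tending to $(2d-1)^{-k}$, the last $k$ rounds that involve $i$ or $j$ all use the edge $ij$. Each of these rounds adds at least $2(\frac12-\frac1n)^2\ge\frac18$ to $V$. The resulting lower bound is $c(2d)^{-k}e^{-32x^2/k}\ge ce^{-Cx\sqrt{\ln d}}$. ∎

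## 4 The Bounded Setting: Comparison with the Free Process

In this section $G$ is arbitrary. Fix the schedule and all values of $N$ and $\rho$, and let $\mathbb E_{\rm tok}$ denote expectation over the token alone. The distribution of the token evolves by the doubly stochastic matrices $A_r$. Hence **its position at any fixed time is uniform, and independent of the schedule and the noise.**

**Lemma 4.1 (Token Inequality).** *Let $Z$ be an uncut process. Start the token at a uniform agent $\xi$ at time $s$. Let $w_{\max}$ and $w_{\min}$ be the largest and smallest messages of $Z$ with which it travels during $(s,t]$, with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Then*
$$\big\|(X^{(t)}-Z^{(t)})_+\big\|_{\rm av}\le\mathbb E_{\rm tok}\Big[(X_\xi^{(s)}-Z_\xi^{(s)})_+\mathbf 1\{w_{\max}<B\}+(-w_{\min})_+\Big].$$

*Proof.* Put $D=(X-Z)_+$. Suppose that $j$ sends the $Z$-message $w$ to $i$ in round $r$. The cut message of $X$ differs from $w$ by exactly
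$$\big[X_j^{(r-1)}-Z_j^{(r-1)}\big]_{-w}^{B-w}.\tag{6}$$
The terms $\rho$ cancel, so
$$D_i^{(r)}\le\tfrac12\big(D_i^{(r-1)}+f_w(D_j^{(r-1)})\big),\qquad f_w(x)=\max\{x\mathbf 1\{w<B\},\,(-w)_+\}.$$
The function $f_w$ is convex and nondecreasing.

Attach a label $\Lambda$ to the token. Initially $\Lambda=D_\xi^{(s)}$, and travelling with the message $w$ replaces $\Lambda$ by $f_w(\Lambda)$. Let $h_i^{(r)}$ be the expected label given that the token is at $i$ at time $r$. Uniformity of the position and Jensen's inequality give
$$h_i^{(r)}\ge\tfrac12\big(h_i^{(r-1)}+f_w(h_j^{(r-1)})\big).$$
By induction $D^{(r)}\le h^{(r)}$, so $\|D^{(t)}\|_{\rm av}$ is at most the expected final label. That label is at most the expression inside the expectation. ∎

The process $B-X$ obeys (1) with $-N$ and $-\rho$. We therefore also have the *mirror inequality*
$$\big\|(Z^{(t)}-X^{(t)})_+\big\|_{\rm av}\le\mathbb E_{\rm tok}\Big[(Z_\xi^{(s)}-X_\xi^{(s)})_+\mathbf 1\{w_{\min}>0\}+(w_{\max}-B)_+\Big].$$

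*Proof of Theorem 1.6.* By symmetry we may assume $m\ge B/2$. Let $c=\min\{m,B-\ell\}$ and $c'=\min\{m,B-\ell+x\}$. The mirror inequality for $Z=F+c$ gives
$$\mathbb E\|(F^{(t)}+c-X^{(t)})_+\|_{\rm av}\le\mathbb E(M-\ell)_+ .$$

Now apply Lemma 4.1 to $Z=F+c'$. The initial excess is $m-c'\le\ell$. If it is positive, then $w_{\max}<B$ implies $M<\ell-x$. Since $c'\ge\ell$ and the noise is symmetric, we also have $\mathbb E(-w_{\min})_+\le\mathbb E(M-\ell)_+$. Add the two bounds and use $c'-c\le x$. ∎

Over longer times the walk $S$ matters, and we divide time into *epochs* $(t_{k-1},t_k]$ for $k=1,\dots,J$. Let $\delta$ be the largest oscillation (maximum minus minimum) of $S$ over an interval $[t_{k-1},t_k]$.

In epoch $k$ we start a new token at a uniform agent $\xi$. Its *records* are $M_k^\pm=\max(\pm y)$, where $y$ ranges over the deviations of the messages with which it travels. For $\ell,\varepsilon>0$ define
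$$\Delta_k=\sum_\pm\mathbb E_{\rm tok}\Big[(M_k^\pm-\ell-\varepsilon)_++\big(\ell+|Y_\xi^{(t_{k-1})}|\big)\mathbf 1\{M_k^\pm<\ell-\varepsilon\}\Big].$$
This quantity is small when both records are concentrated near $\ell$.

**Proposition 4.2 (Reflection).** *Let $\ell\le B/2$ and $c_0\in\mathbb R$. Let $R$ follow the recursion of Theorem 1.3, started from $R^{(t_0)}=[c_0]_\ell^{B-\ell}$. Then*
$$\|X^{(t_J)}-Y^{(t_J)}-R^{(t_J)}\|_{\rm av}\le\|X^{(t_0)}-Y^{(t_0)}-c_0\|_{\rm av}+2\varepsilon+6\delta+\sum_{k=1}^J\Delta_k .$$
*If $\ell=B/2$, the first term on the right may be omitted.*

*Proof.* Let $u_k(c)=\|(X^{(t_k)}-Y^{(t_k)}-c)_+\|_{\rm av}$. This function is nonincreasing and 1-Lipschitz in $c$. Put $c_-=\ell+\varepsilon+\delta$ and $c_+=B-\ell+\varepsilon+\delta$, and define
$$\hat c_{k-1}=[c_{k-1}]_{c_-}^{c_+},\qquad c_k=\hat c_{k-1}+S^{(t_k)}-S^{(t_{k-1})}.$$

*One epoch.* Apply Lemma 4.1 on epoch $k$ to $Z=F-S^{(t_{k-1})}+\hat c_{k-1}$. The left side is $u_k(c_k)$. A message of $Z$ with deviation $y$ lies within $\delta$ of $y+\hat c_{k-1}$. Hence $(-w_{\min})_+\le(M_k^--\ell-\varepsilon)_+$. For the other term in the lemma there are two cases.

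- If $c_{k-1}\le c_+$, then $\hat c_{k-1}\ge c_{k-1}$, and the term is at most $u_{k-1}(c_{k-1})$.
- Otherwise $\hat c_{k-1}=c_+$. Since $X\le B$, the initial excess is at most $\ell+|Y_\xi^{(t_{k-1})}|$. Moreover, $w_{\max}<B$ implies $M_k^+<\ell-\varepsilon$.

Thus $u_k(c_k)\le u_{k-1}(c_{k-1})+\Delta_k'$, where $\Delta_k'$ consists of the two terms of $\Delta_k$ just used.

*Comparison with $R$.* We show by induction that $\hat c_k$, and also $c_k$ for $k\ge1$, is at most $R^{(t_k)}+\varepsilon+3\delta$. This is clear for $\hat c_0$.

If $R$ does not visit $B-\ell$ during epoch $k$, then its increment is at least that of $S$. In this case $c_k-R^{(t_k)}\le\hat c_{k-1}-R^{(t_{k-1})}$. If it does, the same argument from its last visit gives $R^{(t_k)}\ge B-\ell-\delta$, while $c_k\le c_++\delta$. The bound on $c_k$ holds in both cases. Finally, $\hat c_k\le\max\{c_k,c_-\}$ and $c_-\le R^{(t_k)}+\varepsilon+\delta$.

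It follows that
$$u_J(R^{(t_J)})\le u_0(c_0)+\varepsilon+3\delta+\sum_k\Delta_k' .$$
The mirror inequality bounds the negative part in the same way, using the other two terms of $\Delta_k$. Adding the two bounds proves the claim. If $\ell=B/2$, then $R\equiv B/2$ for every $c_0$. In each of the two bounds we may then choose $c_0$ so that the initial term vanishes. ∎

## 5 Drift from the Initial Average: Locating the Walls

Let $G$ be a $(d,\gamma)$-expander. With $N$ independent of $Y$, define
$$\psi(m)=\sup_{i,r,\pm}\mathbb E\big(\pm(Y_i^{(r)}+N)-m\big)_+ .$$

**Lemma 5.1.** *(i) The records of an epoch of $L$ rounds satisfy $\mathbb E(M^\pm-m)_+\le(L/n)\psi(m)$.*

*(ii) Let $B\ge2$ and $T=\lceil4\gamma^{-1}n\ln B\rceil$. If the inputs lie in $[b,B-b]$ and $m\ge b\ge0$, then*
$$\mathbb E\|X^{(T)}-Y^{(T)}-\varnothing^{(0)}\|_{\rm av}\le2(m-b)+\frac{2T}n\psi(m)+\frac1B+O\Big(\frac{\sqrt T}n\Big).$$

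*Proof.* (i) In each round the token travels with probability $1/n$, independently of the past and of the new noise. Its holder is independent of $Y$. Bound the maximum by the sum over all rounds.

(ii) Let $Z$ be the uncut process with $Z^{(0)}=X^{(0)}$, and let $S_*=\max_{r\le T}|S^{(r)}|$. A message of $Z$ with deviation $y$ lies in $[y+b-S_*,\,y+B-b+S_*]$. Lemma 4.1 and its mirror image give
$$\|X^{(T)}-Z^{(T)}\|_{\rm av}\le\sum_\pm\mathbb E_{\rm tok}(M^\pm-m)_++2(m-b)+2S_*.$$
By (2), $\mathbb E\|Z^{(T)}-F^{(T)}-\varnothing^{(0)}\|_{\rm av}\le Be^{-\gamma T/(2n)}\le1/B$. Doob's inequality gives $\mathbb ES_*=O(\sqrt T/n)$. Now use (i) and $F=Y+S$. ∎

*Proof of Theorem 1.3.* Fix $\varepsilon\in(0,1)$. Note that $\ell\to\infty$ and $\ell^2\le(3+o(1))\ln n$. Lemma 3.2 with $\theta=2m/3$, together with $u_+\le e^{\theta u}/\theta$, gives
$$\psi(m)\le Cm\,e^{-m^2/3}\qquad\text{for }1\le m\le\tfrac32\theta_d.\tag{7}$$
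Since $d\ge n^{1/10}$, we have $(\frac32\theta_d)^2\ge(3.6-o(1))\ln n$. So (7) covers every $m$ used below.

**The starting time.** Let $\tau'=e^{\ell^2/3}\le\tau$. We apply Proposition 4.2 with $t_J=t$, with $c_0=\varnothing^{(0)}$, and with $t_0$ chosen as follows.

- If $\ell=B/2$, take $t_0=t-\lfloor n\tau'\rfloor$. The initial term is omitted.
- Otherwise $\tau'=\tau$. If the inputs are equal, take $t_0=0$. The initial term is zero.
- In the remaining case take $t_0=T\le t/2$. Use Lemma 5.1(ii) with $m=2\sqrt{\ln\ln B}$. By (7), $(T/n)\psi(m)=O(m(\ln B)^{-1/3})=o(1)$. The expected initial term is therefore at most $2m+o(1)$ for $b=0$, and $o(1)$ for $b=m$.

In the last case the proposition starts the reflected walk at time $T$ instead of $0$. By Fact A.2, this changes $R^{(t)}$ by $O(\sqrt T/n)=o(1)$ in expectation. Since $\varepsilon$ is arbitrary, it remains to prove that $\mathbb E\delta$ and $\sum_k\mathbb E\Delta_k$ tend to zero.

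**The epochs.** Split $(t_0,t]$ into $J=\lceil\ell^{2K+4}\rceil$ epochs whose lengths differ by at most one. Each has between $n\tau'/(4J)$ and $2n\tau'/J$ rounds.

We have $\tau'\le n\ell^{2K}$, because $\tau'>n$ implies $\ell^2>\ln n$. A step of $S$ is Gaussian with variance $1/(2n^2)$, so its increment over an epoch has variance at most $\ell^{-4}$. The Gaussian maximal inequality gives
$$\mathbb P[\delta>x]\le2Je^{-x^2\ell^4/8},\tag{8}$$
and hence $\mathbb E\delta=o(1)$.

**The records are not too large.** By Lemma 5.1(i) and (7),
$$\sum_k\mathbb E(M_k^\pm-\ell-\varepsilon)_+\le\tau'\psi(\ell+\varepsilon)=O(\ell e^{-2\varepsilon\ell/3})=o(1).$$

**The records are not too small.** By symmetry it suffices to consider $M_k^+$. Let $h=n\lceil\ell\rceil$. For large $\ell$, the epoch contains $W\ge\tau'\ell^{-2K-6}$ disjoint *windows* of $h+n$ rounds.

Consider a window that starts at time $s$. Let $j$ be the holder of the token at time $s+h$, and let $a$ be row $j$ of $A_{s+h}\cdots A_{s+1}$. Call the window *ready* if
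$$\|a\|_2^2\le\ell^{-2}\qquad\text{and}\qquad\langle a,Y^{(s)}\rangle\ge-\varepsilon/3 .$$
The agent $j$ is independent of the schedule and the noise. Hence $a$ is independent of $Y^{(s)}$, and (2) gives $\mathbb E\|a\|_2^2\le1/n+e^{-\gamma\ell}$. By Markov's inequality and (4), the window fails to be ready with probability at most
$$\alpha=(\ell^2+C\varepsilon^{-2})(1/n+e^{-\gamma\ell})=e^{-\Omega(\ell)}.$$

Condition on everything up to time $s$, and on the schedule and the token's moves up to time $s+h$. This determines whether the window is ready. With probability at least $(1-e^{-2})/2$, agent $j$ interacts in the next $n$ rounds and the token leaves with its first message. If this happens in round $r$, the deviation of that message is
$$\Gamma+\langle a,Y^{(s)}\rangle+S^{(s)}-S^{(r-1)},\qquad\text{where }\Gamma=F_j^{(s+h)}-\langle a,F^{(s)}\rangle+N$$
and $N$ is the noise of the message.

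By (3), $\Gamma$ is conditionally a centred Gaussian. Its backward weights are nonnegative, so in each round the sum of the two squared weights is at least their squared difference. These squared differences telescope to $2(1-\|a\|_2^2)$. In a ready window, therefore,
$$\operatorname{Var}\Gamma\ge1+\tfrac12(1-\|a\|_2^2)\ge\tfrac32-\tfrac1{2\ell^2}.$$
Call the window *successful* if the token leaves as described and $\Gamma\ge\ell-\varepsilon/3$. A ready window is successful with conditional probability at least
$$\beta=c\,\ell^{-1}e^{-(\ell-\varepsilon/3)^2/3}\ge e^{\varepsilon\ell/5}/\tau'$$
for large $\ell$. Thus $\beta W=e^{\Omega(\ell)}$.

If some window is ready and successful, and $\delta\le\varepsilon/3$, then $M_k^+\ge\ell-\varepsilon$. Fact A.1 and (8) give
$$\mathbb P[M_k^+<\ell-\varepsilon]\le2\alpha+e^{-\beta W/2}+\mathbb P[\delta>\varepsilon/3]=e^{-\Omega(\ell)}.$$
By Cauchy–Schwarz and (4), the indicator terms contribute $O(J\ell)\,e^{-\Omega(\ell)}=o(1)$ to $\sum_k\mathbb E\Delta_k$. ∎

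*Proof of Corollary 1.4.* (i) Apply Theorem 1.3(i) to the last $\lceil ne^{B^2/12}\rceil$ rounds, conditionally on the configuration at their start. For these rounds $\ell=B/2$, which proves the first claim. At the earlier time we have $\ell=(B-\varepsilon)/2+o(1)$ and $\tau=o(n)$. By Theorem 1.3(i) and Fact A.2, the two averages are $\ell+o(1)$ and $B-\ell+o(1)$.

(ii) At time $\lfloor sn^2\rfloor$ we have $\ell=\sqrt{3\ln n}+o(1)$. Moving the walls by $o(1)$ moves $R$ by $o(1)$. The walk $R$ is the image of $S$ under the two-sided Skorokhod reflection map, which is Lipschitz in the supremum norm [10]. Donsker's theorem and Theorem 1.3(i) give the first claim. The same argument applies to the all-$0$ and all-$B$ inputs, with starting points $0$ and $w$.

The update (1) is monotone in the configuration. Over the last $\lfloor sn^2\rfloor$ rounds, any run is therefore sandwiched between the runs started from these two extreme inputs. As $s\to\infty$, both limit laws tend to the uniform distribution on $[0,w]$. ∎

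## 6 Conclusion and Open Problems

Cutoffs do not prevent agreement, but they restrict the values on which a population can keep agreeing. The excluded zone next to each cutoff is as wide as the largest deviation that a token sees in the unbounded process.

Our error is $o(1)$ only for Gaussian noise on dense expanders, and it is averaged over the agents. For discrete white noise we expect the walls to be soft, so that the limit of the running average should be a diffusion with an exponential drift. It would also be interesting to evaluate the record in Theorem 1.6 on grids, and to decide whether another update rule with the same memory needs a smaller margin.

## A Auxiliary Claims

**Fact A.1.** *Consider $W$ trials and a filtration $(\mathcal G_k)$. Suppose that the readiness of trial $k$ is $\mathcal G_{k-1}$-measurable and its success is $\mathcal G_k$-measurable. Suppose that each trial is ready with probability at least $1-\alpha$, and that a ready trial succeeds with probability at least $\beta<1$ given $\mathcal G_{k-1}$. Then the probability that no trial is both ready and successful is at most $2\alpha+e^{-\beta W/2}$.*

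*Proof.* Let $U_k$ count the ready trials among the first $k$, and let $I_k$ indicate that none of those succeeded. Then $I_k(1-\beta)^{-U_k}$ is a supermartingale, so $\mathbb P[I_W=1,\ U_W\ge W/2]\le(1-\beta)^{W/2}$. Markov's inequality gives $\mathbb P[U_W<W/2]\le2\alpha$. ∎

**Fact A.2.** *Two reflected walks with the same walls and the same increments never move further apart. Over any time interval, a reflected walk moves by at most the oscillation of $S$ on that interval.*

*Proof.* The first claim holds because projection is 1-Lipschitz. For the second, suppose that $R^{(t)}>R^{(s)}$, and let $r<t$ be the last time with $R^{(r)}\le R^{(s)}$. No upward projection occurs after $r$. Hence $R^{(t)}-R^{(s)}\le S^{(t)}-S^{(r)}$. The other direction is symmetric. ∎

## B Missing Proofs: Convergence with Cutoffs

*Proof of Theorem 1.2.* (i) Let $x$ be the centred configuration, and suppose that $i$ and $j$ interact. The round averages $x_i$ and $x_j$ and then adds perturbations $\zeta_i$ and $\zeta_j$. Since the senders' values lie in $[0,B]$, we have $|\zeta_i|\le|N_i|/2$ and $|\zeta_j|\le|N_j|/2$. The new potential is at most
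$$\bar\phi-\tfrac12(x_i-x_j)^2+(x_i+x_j)(\zeta_i+\zeta_j)+\zeta_i^2+\zeta_j^2 .$$
Its conditional expectation is at most
$$\Big(1-\frac\gamma n\Big)\bar\phi+2\sigma\sqrt{\bar\phi/n}+\frac{\sigma^2}2\le\Big(1-\frac\gamma{2n}\Big)\bar\phi+\frac{5\sigma^2}{2\gamma}.$$
Iterating this bound proves (i).

(ii) By the Markov property we may assume $t=\lceil(2K+3)\gamma^{-1}n\ln n\rceil$. Let $H$ be the largest absolute value of any value or message of $F$ up to time $t$. Combine the tail bound for $Y$ from Section 3 with the sub-Gaussian bounds for $N$ and $S$. A union bound gives $H=O(\ln n/\sqrt{\ln d})$ with probability at least $1-n^{-2}$.

Let $Z$ be the uncut process with $Z^{(0)}=X^{(0)}$. Its messages lie in $[-H,B+H]$. By (6) and induction, $|X_i^{(r)}-Z_i^{(r)}|\le H$ for all $i$ and all $r\le t$. By (2), with probability at least $1-n^{-2}$, every entry of $Z^{(t)}-F^{(t)}$ is within $1$ of $\varnothing^{(0)}$. Any two entries of $X^{(t)}$ then differ by at most $4H+2$. ∎

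*Proof of Proposition 1.7.* Run two copies $X$ and $X'$ with the same schedule and noise. Realise the rounding of $k/2$ as $\lfloor(k+U)/2\rfloor$, with a fair bit $U$ shared by both copies. This map is monotone in $k$ and has mean $k/2$, so rounding does not change the expected distance between the copies.

When $N\ge B$, the two cut messages coincide. Therefore $\mathbb E\|X-X'\|_{\rm av}$ shrinks by a factor $1-\kappa/n$ or better in each round. Take $X'^{(0)}=B-X^{(0)}$. By symmetry $X'$ has the law of $B-X$, and so $|\mathbb E\varnothing^{(t)}-B/2|\le Be^{-\kappa t/n}$.

Changing the randomness of round $r$ changes at most four values at that time. The Doob martingale of $\varnothing^{(t)}$ thus has increments of size at most $(4B/n)(1-\kappa/n)^{t-r}$. It follows that $\operatorname{Var}\varnothing^{(t)}\le16B^2/(\kappa n)$. ∎

## C Rounding and Sparser Expanders

*Proof of Theorem 1.5.* Fix $\eta\in(0,1/2)$ and put $\varepsilon=\eta\ell^*$, which tends to infinity. We show that the error is $O(\varepsilon)+o(\ell^*)$. This is trivial if $B\le4\varepsilon$, so we may assume $\ell\ge2\varepsilon$.

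Let $\tau'=e^{\theta^*\ell}$, so that $\tau^{2\eta}\le\tau'\le\tau$. Apply Proposition 4.2 with $c_0=\varnothing^{(0)}$ and a single epoch $(t_0,t]$. Take $t_0=t-\lfloor n\tau'\rfloor$ if $\ell=B/2$, and otherwise take $t_0=T$ as in Lemma 5.1. Since $t\le n^2$, we have $\mathbb E\delta=O(1)$. By (4) and Fact A.2, replacing $Y^{(t)}+R^{(t)}$ by $[\varnothing^{(0)}]_\ell^{B-\ell}$ costs $O(1)$ in expectation.

**The records are not too large.** We claim that
$$\psi(m)\le n^{o(1)}e^{-\theta^*m}\qquad\text{for }0\le m\le2\ell^*.$$

In setting (a), we have $\mathbb E(N-y)_+\le Ce^{-\theta^*y}$ for all real $y$. Rounding multiplies the moment generating function of the noise by at most $e^{s^2/2}$. Lemma 3.2 therefore applies with $\theta=\pm\theta^*$ and some $\nu=\nu(p)$, and it gives $\mathbb Ee^{\pm\theta^*Y_i^{(r)}}=O(1)$.

In setting (b), use Lemma 3.2 with $\theta=\pm\theta_d$, where $\theta_d=(1-o(1))\theta^*$. The moment generating function of $Y_i^{(r)}+N$ at this point is $d^{O(1)}=n^{o(1)}$.

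This proves the claim. By Lemma 5.1(i), $\mathbb E(M^\pm-\ell-\varepsilon)_+\le n^{o(1)}\tau^{-\eta}=o(1)$. By Lemma 5.1(ii) with $b=0$ and $m=\varepsilon$, the expected initial term is at most $2\varepsilon+o(1)$.

**The records are not too small.** We treat $M^+$; the argument for $M^-$ is the same with signs reversed. The epoch contains $W=\tau'n^{-o(1)}$ disjoint windows of $n\lceil\ln^2n\rceil$ rounds.

Let $j$ hold the token at the start $s$ of a window, and let $j'$ be its neighbour of smallest index. Call the window ready if $Y_j^{(s)}$ and $Y_{j'}^{(s)}$ are both at least $-\varepsilon/3$. By (4), this fails with probability $O(\varepsilon^{-2})=o(1)$. Put $m=\ell-\varepsilon/3$.

In setting (a), call the window successful if $j$ interacts, the token leaves with its first message, and the noise of that message is at least $m$. This has conditional probability $\Omega(e^{-\theta^*m})$.

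In setting (b), let $k=\lceil2m/\sqrt{\ln d}\rceil=O(\ln n)$. Consider the event that the window has at least $k+1$ rounds involving $j$ or $j'$, that the first $k+1$ of them all use the edge $jj'$, and that the token travels in the last of these. This event has probability at least $\frac14(2d)^{-k-1}$. The token's message then equals $(F_j^{(s)}+F_{j'}^{(s)})/2$ plus an independent centred Gaussian of variance
$$\frac{k-1}8+\frac14+1\ge\frac k8 .$$
Call the window successful if, in addition, this Gaussian is at least $m$. The conditional probability of success is at least
$$n^{-o(1)}(2d)^{-k-1}e^{-4m^2/k}\ge n^{-o(1)}e^{-\theta^*m}.$$

In both settings, the success probability $\beta$ satisfies $\beta W\ge\tau^{\eta/3}n^{-o(1)}\to\infty$. A ready and successful window gives $M^+\ge\ell-2\varepsilon/3-\delta$, and $\mathbb P[\delta>\varepsilon/3]=o(1)$. Fact A.1 therefore gives $\mathbb P[M^+<\ell-\varepsilon]=o(1)$.

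By Cauchy–Schwarz and (4), we obtain $\mathbb E\Delta_1=o(\ell^*)$. The total error is at most $4\eta\ell^*+o(\ell^*)$, and $\eta$ was arbitrary. ∎
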